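# Counting twice: A short proof that factorized priors run out of variants

Claude

*Autonomous unpublished manuscript*

## Abstract

Models for variant discovery across several populations should give each sequenced individual finitely many variants, while always leaving more variants to find. Shen, Masoero, Schraiber, and Broderick proved that a Poisson process prior cannot do both if its rate measure factorizes across populations. Their proof converts each requirement into an integral criterion and then separates cases according to which factor has infinite mass. We give a three-step proof, for any number of populations, that needs neither the criteria nor the cases. We treat the common variants of two populations as the two lists of a capture–recapture study. Factorization makes the Lincoln–Petersen formula exact for the expected list sizes, and so the total number of variants is finite.

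## 1 Introduction

A scientist planning a sequencing study would like to know how many new variants the study will reveal. Bayesian nonparametric models suit this question because they can keep producing variants as the sample grows. For one population, Masoero et al. (2022) obtain such a model by drawing variant frequencies from a Poisson point process of infinite total rate. For several populations, such as cancer types or ancestry groups, it is tempting to multiply one-population rate measures together.

Shen et al. (2024) showed that no such product works: it cannot yield both finitely many variants per sample and unending discovery in every population. Their Theorem 1 treats two populations, and their Theorem S1 treats any finite number with possibly different factors. Later multi-population models keep the product structure but use a finite pool of features (Ghilotti et al., 2025; Stolf et al., 2026), and the second of these papers cites the obstruction as a motivation. The original proof is the only one we know of. It rests on integral criteria for the two requirements, which it derives from the Poisson mapping theorem and the one-population theory of Broderick et al. (2018).

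Here we prove the theorem directly from the definition of the model. The idea comes from capture–recapture. Given two independent lists drawn from a collection, one estimates the size of the collection by multiplying the list sizes and dividing by their overlap (Petersen, 1896; Lincoln, 1930; Sekar and Deming, 1949). Our lists consist of the variants whose frequency exceeds a threshold. Threshold sets of this kind are standard for Lévy measures; Engelke et al. (2022, Section 4.1) use them to study independence under infinite measures. Applying the Borel–Cantelli lemma to feature counts is also standard (e.g., Broderick et al., 2013). Our contribution is to combine these familiar tools into a shorter proof.

We first recall the model (Section 2). We then state the theorem in a slightly stronger form (Section 3) and identify the factorized models that it leaves available (Section 4). Section 5 compares the two proofs, and Appendix A contains ours in full.

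## 2 Problem setup

Fix a finite number of populations $P\ge2$, and let $S:=[0,1]^P$. Variant $\ell$ has a frequency vector $\boldsymbol\theta_\ell=(\theta_{1,\ell},\dots,\theta_{P,\ell})\in S$. The indicator $x_{p,n,\ell}$ records whether sample $n$ from population $p$ carries variant $\ell$. For a rate measure $\nu$ on $S$, the model of Shen et al. (2024) is

$$
\begin{aligned}
\{\boldsymbol\theta_\ell\}_\ell&\sim \mathrm{PPP}(\nu),\\
x_{p,n,\ell}\mid\{\boldsymbol\theta_\ell\}_\ell&\sim\mathrm{Bernoulli}(\theta_{p,\ell}),\quad\text{independently over }p,n,\ell .
\end{aligned}
\tag{1}
$$

Here PPP denotes a Poisson point process, with points counted with multiplicity. Variant labels play no role, so we omit them.

We use only one property of the prior, and it is part of the definition of a Poisson process (Kingman, 1993, Section 2.1): the number of points in a Borel set $F$ is Poisson with mean $\nu(F)$. In particular, this number is almost surely zero if $\nu(F)=0$, finite if $\nu(F)<\infty$, and infinite if $\nu(F)=\infty$.

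We also use the second Borel–Cantelli lemma: if the probabilities of a sequence of independent events have infinite sum, then almost surely infinitely many of the events occur.

As usual for product measures, $0\cdot\infty=0$. With this convention, multiplication on $[0,\infty]$ is commutative and associative.

## 3 A factorized rate measure runs out of variants

Shen et al. (2024) ask two things of the model. The first concerns a single sample.

**Desideratum (A).** Almost surely, $\sum_\ell x_{p,n,\ell}<\infty$ for all $p$ and $n$.

The second concerns continued sampling.

**Desideratum (B).** Almost surely, discovery never ends in any population: for each $p$, infinitely many distinct variants occur among the samples $n=1,2,\dots$ from population $p$.

The priors in question are the following.

**Condition (C).** There are measures $\nu_1,\dots,\nu_P$ on $[0,1]$ such that
$$\nu(B_1\times\dots\times B_P)=\nu_1(B_1)\cdots\nu_P(B_P)$$
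for all Borel sets $B_1,\dots,B_P$.

The factors may differ and may have atoms, including at zero. Call a population *active* if, with positive probability, some sample from it carries a variant.

**Theorem 1.** *Consider the model in Equation (1) with $P\ge2$, and assume Condition (C). If Desideratum (A) holds and at least two populations are active, then $\nu(S)<\infty$, so the total number of variants is almost surely finite. In particular, Desiderata (A) and (B) cannot both hold.*

The last sentence is Theorem S1 of Shen et al. (2024). Their Theorem 1 is the case $P=2$ with $\nu_1=\nu_2$.

The proof is in Appendix A, and its idea is this. For each of two active populations, list the variants whose frequency there exceeds a small $\epsilon$. Each list has positive expected size. That size is also finite, because a single sample picks up each listed variant with probability at least $\epsilon$. Under Condition (C), the expected counts satisfy the capture–recapture relation

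$$
(\text{all variants})\times(\text{overlap})=(\text{list 1})\times(\text{list 2}).
$$

The right side is positive and finite, so the expected number of variants cannot be infinite.

## 4 The factorized models that remain

Theorem 1 also tells us exactly which product measures are usable.

**Corollary 1.** *Assume Condition (C) and that at least two populations are active. Then Desideratum (A) holds if and only if $\nu=\lambda\,H_1\otimes\dots\otimes H_P$ for some $\lambda\in(0,\infty)$ and probability measures $H_1,\dots,H_P$ on $[0,1]$.*

*Proof.* Suppose (A) holds. The number $\lambda:=\nu(S)=\prod_p\nu_p([0,1])$ is finite by Theorem 1, and positive because some population is active. So every factor is positive and finite, and we may take $H_p:=\nu_p/\nu_p([0,1])$. Conversely, a finite rate measure generates finitely many variants in total, which gives (A). ∎

Such a model draws a Poisson number of variants and gives them independent frequencies across populations. Conditional on hyperparameters, this is the form that Ghilotti et al. (2025) focus on and that Stolf et al. (2026) adopt.

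**Remark 1 (Two active populations are needed).** Following the one-axis example in Shen et al. (2024, Remark S1), take $\nu_1(\mathrm d\theta)=\theta^{-1}\mathrm d\theta$ on $(0,1]$ and $\nu_p=\delta_0$ for $p\ge2$. A sample from population 1 has $\int\theta\,\nu_1(\mathrm d\theta)=1$ variant on average, and all other samples have none. So (A) and (C) hold with one active population, yet $\nu(S)=\infty$.

## 5 Discussion

The proof of Shen et al. (2024) begins with their Lemma S1. That lemma equates (A) with $\int\theta_p\,\nu(\mathrm d\boldsymbol\theta)<\infty$ for all $p$, and (B) with $\nu(\{\theta_p>0\})=\infty$ for all $p$. They then factor the integrals and argue in two directions, either of which suffices. The fair comparison is therefore with the single direction sketched in their Section 4. That argument and ours share an underlying mechanism: under a product measure, the total mass of each factor multiplies the marginals of the other coordinates.

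Our proof removes two parts of that argument. The first is the lemma, together with the mapping theorem and the one-population criteria behind it. The criterion for (A) must relate almost-sure finiteness of a sample to an integral over arbitrarily rare variants (see Beraha et al., 2025, Proposition S2, for a one-population proof). We apply (A) only to variants with frequency above $\epsilon$, where the question is just whether infinitely many coin tosses produce infinitely many heads.

The second is the case analysis, which locates an infinite factor and checks that the remaining factors do not vanish. One symmetric identity replaces it, since a positive, finite product can have neither a zero factor nor an infinite one. The resulting proof evaluates $\nu$ on four boxes and contains no integrals.

## Appendix A. Proof of the result in Section 3

*Proof of Theorem 1.* Number two active populations 1 and 2. For $p\in\{1,2\}$ and $\epsilon>0$, let
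$$F_p:=\{\boldsymbol\theta\in S:\theta_p>\epsilon\}.$$

**Step 1: The lists have positive mass.** A variant with $\theta_p=0$ never appears in population $p$, so activity implies $\nu(\{\theta_p>0\})>0$. As $\epsilon\downarrow0$, the set $F_p$ increases to $\{\theta_p>0\}$. We can therefore fix $\epsilon>0$ with $\nu(F_1)>0$ and $\nu(F_2)>0$.

**Step 2: The lists have finite mass.** If $\nu(F_p)=\infty$, then almost surely infinitely many variants lie in $F_p$. Given the frequencies, they appear in the first sample from population $p$ independently, each with probability above $\epsilon$. By the second Borel–Cantelli lemma, almost surely infinitely many appear, contrary to (A).

**Step 3: Capture–recapture.** Write $t_p:=\nu_p([0,1])$, $a_p:=\nu_p((\epsilon,1])$, and $r:=\prod_{p\ge3}t_p$, where an empty product is 1. By Condition (C) and a reordering of factors,

$$
\nu(S)\,\nu(F_1\cap F_2)=(t_1t_2r)(a_1a_2r)=(a_1t_2r)(t_1a_2r)=\nu(F_1)\,\nu(F_2).
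$$

The right side lies in $(0,\infty)$ by Steps 1 and 2, whereas every multiple of $\infty$ is $0$ or $\infty$. Hence $\nu(S)<\infty$, and there are almost surely finitely many variants.

Desideratum (B) would make every population active and would require infinitely many variants. So it cannot hold together with (A). ∎
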